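# Context-Free Sampling for Probabilistic Constraint Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo estimation for log-linear constraint logic programs uses a Metropolis–Hastings sampler whose candidates come from a stochastic context-free model. We ask how fast this sampler can be if the context-free model is chosen freely, and which constraint languages always permit geometric convergence.

For every program and every log-linear model with exponentially decaying proof sizes we determine the best exponent of convergence. It is approached by one sequence of context-free models that depends neither on the constraints nor on the parameters. Convergence can be made geometric whenever fragments of $m$ clauses constrain their surroundings in only subexponentially many ways. This holds even for some Turing-complete constraint languages. For Prolog we obtain a dichotomy. Geometric convergence is always attainable if the signature has, besides constants, at most a single unary function symbol. Over every other signature there is a seven-clause program for which all context-free models converge at best polynomially, with an exponent that can be arbitrarily small.

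## 1 Introduction

Riezler (1997), following Abney (1997), showed that constraint logic programs cannot be estimated as if their derivations were context-free stochastic processes, and he put a log-linear model in the place of such processes. The context-free model returns, however, when expectations have to be computed. In Sect. 6 of his paper it is the *nominating matrix* of a Metropolis–Hastings sampler for the log-linear distribution on a countably infinite set of proof trees. That sampler converges, but no rate is given. Two questions arise.

1. Given a program and its parameters, what is the best rate of convergence that a stochastic context-free nominating matrix can achieve?
2. For which constraint languages can this rate always be made geometric?

Without constraints the answer is known. A normalizable weighted context-free grammar can be rewritten as a probabilistic one, so it can be sampled exactly (Chi 1999; Abney, McAllester and Pereira 1999; Smith and Johnson 2007). With constraints, Johnson et al. (1999) considered context-free nomination impractical for realistic grammars. Cussens (2000) developed samplers for stochastic logic programs, and Anaya Gonzalez et al. (2025) use Metropolis–Hastings methods for constrained language models. For a *given* nominating distribution, the rate is governed by the ratio of target to nomination probabilities (Mengersen and Tweedie 1996; Jarner and Roberts 2002; Deligiannidis et al. 2024). We know of no work that determines what the best context-free choice achieves.

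We answer the first question by a formula for the optimal exponent (Theorem 8). We answer the second by a growth condition on the constraints (Theorem 9), which yields a complete classification of Prolog signatures (Corollary 11). What matters turns out to be the amount of information that constraints carry between parts of a proof. Programs with counters can simulate Turing machines, yet each of their models with exponentially decaying proof sizes lies below a constant multiple of a stochastic context-free grammar. A program that merely unifies two lists need not have this property.

Several ideas come from data compression. Lemma 5 is a tree form of an inequality of Ziv and Lempel (1978); see Hucke, Lohrey and Seelbach Benkner (2021) for related entropy bounds on trees. The closest relative of Theorem 9 that we know is the result of Becher, Carton and Heiber (2015) that real-time counter transducers cannot compress normal words. Our exchange of fragments resembles the interchange lemma of Ogden, Ross and Winklmann (1985).

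Section 2 fixes notation and describes the sampler. Section 3 treats the nominating matrices proposed by Riezler. Section 4 admits arbitrary context-free matrices and gives a program on which all of them are slow. Question 1 is answered in Sect. 5 and question 2 in Sect. 6. Section 7 concludes.

## 2 Proof Trees and the Metropolis–Hastings Method

We use the scheme of Höhfeld and Smolka (1988), with constraints interpreted in a fixed domain and with a fixed rule for selecting atoms. A program is a finite set of clauses $A\leftarrow B_1\,\&\dots\&\,B_j\,\&\,\phi$, where $j\le r$ and $\phi$ is a constraint. The query is one atom together with a constraint. Other queries, and finite sets of queries, reduce to this case by adding clauses.

**Definition 1 (clause tree, proof tree, fragment).** A *clause tree* is a finite ordered tree labeled by clauses. Each node has one child for each body atom of its clause, and the head of the child has the relation symbol of that atom.

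A *proof tree* is a clause tree whose root matches the query and whose constraints are jointly satisfiable with that of the query. Here variables are renamed apart and arguments are identified along the edges.

A *fragment* is a connected set of nodes of a clause tree, with its labels. The children of its nodes that lie outside it are its *holes*, and they retain only their relation symbols.

We write $|x|$ for the number of nodes of $x$ and $\mathcal X$ for the set of proof trees, which we assume to be infinite. Clauses that occur in no clause tree are discarded.

**Definition 2 (log-linear model).** Let $\chi_1,\dots,\chi_d$ be fragments, called *properties*, and let $\nu_i(x)$ count the occurrences of $\chi_i$ in $x$. If $Z=\sum_{x\in\mathcal X}e^{\lambda\cdot\nu(x)}$ is finite, put
$$p(x)=Z^{-1}e^{\lambda\cdot\nu(x)} .$$
Let $p_n$ be the probability that $|x|=n$. The model is *subcritical* if
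$$\tau=-\limsup_{n\to\infty}\tfrac1n\log p_n>0 .$$

An initial distribution of the same form can be absorbed into $\lambda$. Since $\nu_i(x)\le|x|$, there is a constant $c_0$ with $p(x)\ge e^{-c_0|x|}$. If every clause is a property, subcriticality says exactly that $\lambda$ is an interior point of the set where $Z<\infty$.

Let $Q$ be a subprobability distribution on clause trees that is positive on $\mathcal X$, and put
$$p'(x)=Q(x)/Q(\mathcal X),\qquad \omega(x)=p(x)/Q(x)\qquad(x\in\mathcal X).$$
In state $x$ the sampler draws $z$ from $p'$ and $u$ uniformly from $[0,1]$. It moves to $z$ if $u\le\omega(z)/\omega(x)$ and stays at $x$ otherwise. Let $d_k$ be the total variation distance to $p$ after $k$ steps from a fixed $x_0\in\mathcal X$.

**Definition 3 (domination, exponent).** $Q$ *dominates* $p$ if $\omega$ is bounded. The *exponent* of $Q$ is
$$s(Q)=\sup\{s\ge0: d_k=O(k^{-s})\}.$$
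If $Q$ vanishes somewhere on $\mathcal X$, the sampler does not converge to $p$, and we put $s(Q)=0$.

We write $p[f]$ for the expectation of $f$ under $p$. Part (a) of the next lemma is Theorem 2.1 of Mengersen and Tweedie (1996). Part (b) is known in substance from the other work on rates cited above.

**Lemma 1.** *(a) If $\omega\le C$, then $d_k\le(1-1/C)^k$. If $\omega$ is unbounded, the sampler is not geometrically ergodic.*

*(b) $s(Q)=\sup\{s\ge0:p[\omega^s]<\infty\}$.*

*Proof of (b).* A tree other than $x_0$ can be the current state only if it has been nominated, so its probability after $k$ steps is at most $kp'(x)$. Apply this to the set where $\omega>2k/Q(\mathcal X)$, which excludes $x_0$ for large $k$. We obtain
$$d_k\ge\tfrac12\,p\{\omega>2k/Q(\mathcal X)\}.$$
Thus $d_k=O(k^{-s})$ implies that all moments of $\omega$ of order less than $s$ are finite.

Conversely, start a second chain from $p$ and give both chains the same $z$ and $u$. Suppose they are at $x$ and $x'$ with $\omega(x)\ge\omega(x')$. If the chain at $x$ accepts, both do, and they meet. If only the other accepts, then $\omega(z)<\omega(x)$, and the order persists. So they meet no later than the first acceptance by the chain that started with the larger value of $\omega$.

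Considering only the nomination $x_0$, we see that a chain at $x$ accepts with probability at least $c/\max(1,\omega(x))$, where $c=p'(x_0)\min(1,\omega(x_0))$. Hence
$$d_k\le\sum_x p(x)\exp\Big(-\frac{ck}{\max(1,\omega(x_0),\omega(x))}\Big).$$
Since $e^{-y}\le C_sy^{-s}$, this is $O(k^{-s})$ whenever $p[\omega^s]<\infty$. ∎

## 3 Baum's Maximization Technique and the Nominating Matrix

Riezler's nominating matrices assign a probability $\pi_{ij}$ to the $j$-th clause for the $i$-th relation symbol. They give a tree the product $p(x;\pi)$ of the probabilities of its clauses. We call them *plain* and write $\omega_\pi=p/p(\cdot\,;\pi)$.

Their performance is determined by the estimator that the log-linear model was meant to replace. Call a finitely supported distribution $q$ on $\mathcal X$ a *corpus*. On such complete data, Baum's technique returns the relative frequencies $\hat\pi(q)$, which maximize $q[\log p(\cdot\,;\pi)]$. The *advantage* of the log-linear model on $q$ is
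$$\operatorname{adv}(q)=q[\log p]-q[\log p(\cdot\,;\hat\pi(q))].$$
Below, $D$ is relative entropy.

**Proposition 2.** *For every $s>0$,*
$$\min_\pi\sup_x\log\omega_\pi(x)=\sup_q\operatorname{adv}(q),\qquad
\min_\pi\log p[\omega_\pi^s]=\sup_q\big(s\operatorname{adv}(q)-D(q\|p)\big).$$
*Hence some plain matrix converges geometrically iff the advantage is bounded above. Otherwise the supremum of the exponents of plain matrices is*
$$\liminf_{\operatorname{adv}(q)\to\infty}\frac{D(q\|p)}{\operatorname{adv}(q)} .$$

*Proof.* Let $F\subset\mathcal X$ be finite and let $q$ range over the distributions on $F$. For positive $\pi$,
$$\max_{x\in F}\log\omega_\pi(x)=\max_q q[\log\omega_\pi],$$
$$\log\sum_{x\in F}p(x)\omega_\pi(x)^s=\max_q\big(s\,q[\log\omega_\pi]-D(q\|p)\big).$$
The expressions being maximized on the right are continuous, convex in $\pi$ and concave in $q$, and $q$ ranges over a compact convex set. By the minimax theorem (Sion 1958), the infimum over $\pi$ commutes with the maximum over $q$. Moreover, $\inf_\pi q[\log\omega_\pi]=\operatorname{adv}(q)$.

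The left sides extend continuously, with values in $(-\infty,\infty]$, to the compact set of all $\pi$, and they increase with $F$. So the minimum over $\pi$ also commutes with the supremum over $F$. This proves both identities.

The right side of the second identity is finite for $s$ below the displayed limit inferior and infinite for $s$ above it. Now apply Lemma 1. ∎

Plain matrices can be slow even if variables have only two values. Consider the following program.

```
l(Z) ← Z = a & l(Z).
l(Z) ← Z = b & l(Z).
l(Z).
```
*Figure 1: Repeated agreement*

Give both recursive clauses the weight $z<1$. A proof tree repeats one of them $n$ times. The corpus consisting of the two trees with $n$ repetitions has advantage $n\log(2z)+O(\log n)$, so for $z>1/2$ no plain matrix converges geometrically.

This failure is easily repaired by letting the nominating process remember the binding of $Z$. The real question is what can be done with an arbitrary finite memory.

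## 4 Context-Free Nominating Matrices

**Definition 4 (context-free nominating matrix).** Take a finite set of states, each belonging to a relation symbol, and an initial distribution on the states of the query symbol. For each state, take a distribution on pairs consisting of a clause for its symbol and a tuple of states for the body atoms of that clause.

Generate a tree from the root by independent choices. Let $Q(x)$ be the probability that the process terminates and, after the states are erased, yields the clause tree $x$. Any such $Q$ is called *context-free*.

The class contains the plain matrices, all finitely supported distributions on $\mathcal X$, and all finite mixtures of its members. The value $Q(x)$ is computed in one bottom-up pass over $x$.

The following program is Riezler's sample program with its two constants replaced by lists. The query is `top(Z)`.

```
top(Z) ← left(Z) & right(Z).

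left(Z) ← Z = nil.                  right(Z) ← Z = nil.
left(Z) ← Z = a(Y) & left(Y).       right(Z) ← Z = a(Y) & right(Y).
left(Z) ← Z = b(Y) & left(Y).       right(Z) ← Z = b(Y) & right(Y).
```
*Figure 2: Unification of two lists*

There is one proof tree $x_w$ for each word $w\in\{a,b\}^*$. With the clauses as properties, the log-linear models are
$$p(x_w)=(1-z_a-z_b)\,z_a^{|w|_a}z_b^{|w|_b},\qquad z_a,z_b>0,\quad z_a+z_b<1 .$$
All of them are subcritical. Let $\beta_0\in(0,1)$ solve $z_a^{\beta_0}+z_b^{\beta_0}=1$.

**Proposition 3.** *If $\beta_0<1/2$, then $p$ is a plain matrix conditioned on $\mathcal X$. If $\beta_0\ge1/2$, no context-free matrix dominates $p$. If $\beta_0>1/2$, then*
$$\sup_{Q\text{ context-free}}s(Q)=\frac{1-\beta_0}{2\beta_0-1}.$$

*Proof.* The sum $\sum_wp(x_w)^\beta$ is finite iff $\beta>\beta_0$. For such $\beta$, let $\pi^\beta$ give the probabilities $z_a^\beta,z_b^\beta$ to the recursive clauses of both `left` and `right`. Then $p(x_w;\pi^\beta)$ is proportional to $p(x_w)^{2\beta}$. Taking $\beta=1/2$ proves the first claim.

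Let $Q$ have $K$ states. Let $R(w)$ be the sum, over the states of `left` and `right`, of the probability that the state generates the branch spelling $w$. The two branches are independent given their states, so
$$Q(x_w)\le R(w)^2,\qquad\sum_wR(w)\le K .$$
Domination therefore implies $\sum_w p(x_w)^{1/2}<\infty$, that is, $\beta_0<1/2$.

Finally let $s>0$ and $\beta=(1+s)/(1+2s)$. By Hölder's inequality,
$$\sum_wp(x_w)^\beta\le\Big(\sum_w p(x_w)^{1+s}R(w)^{-2s}\Big)^{\frac1{1+2s}}K^{\frac{2s}{1+2s}}
\le p[\omega^s]^{\frac1{1+2s}}K^{\frac{2s}{1+2s}} .$$
So $p[\omega^s]<\infty$ requires $\beta>\beta_0$. Conversely, if $\beta>\beta_0$, the matrix $\pi^\beta$ makes $p\,\omega^s$ proportional to $p^{1+s-2s\beta}=p^\beta$, which is summable. The condition $\beta>\beta_0$ is equivalent to $s<(1-\beta_0)/(2\beta_0-1)$, and Lemma 1 finishes the proof. ∎

The optimal use of a power of $p$ follows Campbell (1965). For $z_a=z_b$ and mean list length $M>1$, the best exponent is
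$$\frac{\log(1+1/M)}{\log2-\log(1+1/M)} .$$
It is about $0.076$ for $M=20$ and tends to $0$ as $M$ grows.

The proposition also shows that the equivalence of weighted and probabilistic grammars fails under constraints. For $\beta_0\ge1/2$, the log-linear distribution is not obtainable by conditioning any context-free matrix on success.

## 5 The Best Rate of Convergence

The proof of Proposition 3 used a single cut through the tree. For a general program we cut in many places. We show that the resulting bound is the only obstacle to fast convergence.

### 5.1 Fragment Entropy

For $m\ge1$, let $F_m$ consist of all one-node fragments and all fragments with at most $m$ nodes and at most one hole. The following decomposition is a standard construction.

**Lemma 4.** *Every clause tree $x$ can be partitioned into $N\le c_1(|x|/m+1)$ fragments from $F_m$, where $c_1=2(r+1)$.*

*Proof.* Proceed from the leaves upwards. Mark a node if it and the descendants reachable from it through unmarked nodes number more than $m$. These sets are disjoint for different marked nodes, so at most $|x|/m$ nodes are marked. Every connected component of unmarked nodes has at most $m$ nodes.

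Now mark the root, and then all lowest common ancestors of marked nodes. The marked set is closed under lowest common ancestors and has at most $2(|x|/m+1)$ elements.

Take as pieces the single marked nodes and the components of the rest. A component has at most one hole, because the lowest common ancestor of two holes would lie in the component. Each component hangs from a marked node, so there are at most $r$ components per marked node. ∎

**Definition 5 (fragment entropy).** Let $n_f$ be the number of pieces equal to $f$ in this partition of $x$. Then
$$E_m(x)=\sum_{f\in F_m}n_f\log\frac N{n_f}.$$

The next two lemmas show that $E_m(x)$ is, up to a small error per node, the shortest code length that context-free matrices can assign to $x$.

**Lemma 5.** *If $Q$ is context-free with $K$ states, then*
$$Q(x)\le\big(K(m+2)\big)^N e^{-E_m(x)} .$$

*Proof.* For $f\in F_m$, consider the probability that the process started in a given state uses the clauses of $f$ at the nodes of $f$. Let $u(f)$ be the sum of these probabilities over all starting states.

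Write $Q(x)$ as a sum over the states at the roots of the pieces. Dropping the requirement that adjacent pieces agree on these states only adds nonnegative terms. Therefore
$$Q(x)\le\prod_fu(f)^{n_f}.$$

Divide $F_m$ into at most $m+2$ families: the one-node fragments, the other fragments without holes, and, for each $j\le m$, the other fragments whose hole is preceded by $j$ nodes in preorder. Two different fragments of one family cannot both be initial parts of the same tree, finite or infinite. For the last kind of family, this is because $j$ fixes the place of the hole and the fragment is the whole tree outside it.

Hence $U=\sum_fu(f)\le K(m+2)$. Gibbs' inequality gives
$$\prod_f\big(u(f)/U\big)^{n_f}\le\prod_f(n_f/N)^{n_f}=e^{-E_m(x)}. \qquad ∎$$

**Lemma 6.** *For every $m$ there are a context-free matrix $Q_m$ and a constant $b_m>0$ such that*
$$Q_m(x)\ge b_m\exp\big(-E_m(x)-c_2|x|/m\big),\qquad c_2=c_1+1,$$
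*for all clause trees $x$ whose root matches the query. The matrix depends only on $m$ and on the relation symbols in the clauses and the query. Its process terminates almost surely, and the size of its output has an exponential tail.*

*Proof.* For a probability vector $t$ on $F_m$, let $\theta_f$ be proportional to $\lfloor|F_m|t_f\rfloor+1$. These integers sum to at most $2|F_m|$, so the normalized vector $\theta$ satisfies $\theta\ge t/2$. Only finitely many $\theta$ arise. Call their set $\Theta$.

Fix $\theta\in\Theta$ and give the fragment $f$ the weight $\theta_fe^{-|f|/m}$. Let $W_\theta(x)$ be the sum, over all partitions of $x$ into members of $F_m$, of the product of their weights.

The numbers $\theta_f$ with a given root symbol sum to at most one. Induction on the nesting depth of fragments therefore gives
$$\sum_xW_\theta(x)e^{|x|/m}\le1, \tag{1}$$
where $x$ ranges over the clause trees with any one root symbol $A$. In particular, $Y_A=\sum_xW_\theta(x)$ lies in $(0,1]$.

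We now normalize as in Chi (1999). At a hole with symbol $A$, choose a fragment $f$ with root symbol $A$ with probability
$$\theta_fe^{-|f|/m}\,Y_A^{-1}\prod_{\text{holes }B\text{ of }f}Y_B .$$
These probabilities sum to one. Started at the query symbol $S$, the process yields $x$ with probability $W_\theta(x)/Y_S\ge W_\theta(x)$. It thus terminates almost surely, and (1) gives the exponential tail. It is context-free: take one state for each symbol and one for each non-root node of each fragment (compare Goodman 1996).

Let $Q_m$ be the uniform mixture of these processes over $\Theta$. Given $x$, use the partition of Lemma 4 and the vector $\theta$ that belongs to $t_f=n_f/N$. Then
$$Q_m(x)\ge|\Theta|^{-1}\,2^{-N}e^{-E_m(x)}e^{-|x|/m}.$$
The bound on $N$ completes the proof. ∎

### 5.2 The Optimal Exponent

From now on $p$ is subcritical. For $s\ge0$ define
$$\rho_m=\limsup_{x\in\mathcal X,\ |x|\to\infty}\frac{\log p(x)+E_m(x)}{|x|},$$
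$$P_m(s)=\limsup_{n\to\infty}\frac1n\log\sum_{x\in\mathcal X,\ |x|=n}p(x)^{1+s}e^{sE_m(x)} .$$
For a context-free $Q$ that is positive on $\mathcal X$, define $\rho_Q$ and $P_Q(s)$ in the same way, with $-\log Q(x)$ in place of $E_m(x)$.

**Lemma 7.** *The limits $\rho=\lim_m\rho_m$ and $P(s)=\lim_mP_m(s)$ exist and are finite, and*
$$\rho=\inf_Q\rho_Q=\lim_m\rho_{Q_m},\qquad P(s)=\inf_QP_Q(s)=\lim_mP_{Q_m}(s).$$
*The function $P$ is convex, $P(0)=-\tau$, and $s\rho-c_0\le P(s)\le s\rho-\tau$.*

*Proof.* For $Q$ with $K$ states, Lemmas 4, 5 and 6 give
$$P_Q(s)\ge P_m(s)-\frac{c_1s\log(K(m+2))}m,\qquad P_{Q_m}(s)\le P_m(s)+\frac{c_2s}m .$$
Consequently
$$\limsup_mP_m(s)\le\inf_QP_Q(s)\le\liminf_mP_{Q_m}(s)\le\limsup_mP_{Q_m}(s)\le\limsup_m P_m(s).$$
The second of the two bounds also gives $\inf_QP_Q(s)\le\liminf_mP_m(s)$. So both limits exist and equal the infimum. The argument for $\rho$ is the same. The values are finite because $-c_0|x|\le\log p(x)\le0$ and $0\le E_m(x)\le N\log|F_m|$.

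Each $P_m$ is a limit superior of convex functions, and $P_m(0)=-\tau$. Write the summand as $p(x)\big(p(x)e^{E_m(x)}\big)^s$. Bounding the second factor by its maximum gives $P_m(s)\le s\rho_m-\tau$. Keeping only the term where it is largest gives $P_m(s)\ge s\rho_m-c_0$. Now let $m\to\infty$. ∎

If $\rho>0$, it follows that $P$ has exactly one positive zero $\sigma$. The function $P$ is negative before $\sigma$ and positive after it, and $\sigma\ge\tau/\rho$. This answers question 1.

**Theorem 8.** *Let $p$ be a subcritical log-linear model of any program.*

1. *If $\rho<0$, then $Q_m$ dominates $p$ for all large $m$. Moreover, for every $\varepsilon\in(0,1)$ some context-free matrix achieves $d_k\le\varepsilon^k$ for all $k$ and all starting trees.*
2. *If $\rho=0$, then $s(Q_m)\to\infty$.*
3. *If $\rho>0$, then $s(Q)\le\sigma<\infty$ for every context-free $Q$, and $s(Q_m)\to\sigma$.*

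*Proof.* (1) For large $m$ we have $\rho_{Q_m}<0$. Thus $p(x)/Q_m(x)\to0$ as $|x|\to\infty$, and $Q_m$ dominates $p$.

Choose a nonempty finite set $F\subset\mathcal X$ outside which $p\le\varepsilon Q_m$. The mixture
$$Q=(1-\varepsilon)\,p(\cdot\mid F)+\varepsilon Q_m$$
is context-free and satisfies $Q\ge(1-\varepsilon)p$ on $\mathcal X$. Apply Lemma 1(a).

(2), (3) By the root test, $p[\omega^s]$ is finite if $P_Q(s)<0$ and infinite if $P_Q(s)>0$. If $P(s)<0$, then $P_{Q_m}(s)<0$ for large $m$, so $s(Q_m)\ge s$ by Lemma 1(b). This applies to all $s$ when $\rho=0$, and to all $s<\sigma$ when $\rho>0$.

If $\rho>0$ and $s>\sigma$, then $P_Q(s)\ge P(s)>0$ for every $Q$. Hence $s(Q)\le s$. ∎

Case 2 is a boundary case. If every clause is a property, adding $t$ to all clause parameters adds $t$ to $\rho$, so each such line of parameters meets case 2 at most once.

The negative half of case 3 is not peculiar to the Metropolis–Hastings rule. The lower bound in Lemma 1(b) applies to any method that selects its output from $k$ independent nominations.

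## 6 Constraint Languages

It remains to find out when $\rho<0$. We show that $\rho$ can be positive only if the constraints distinguish exponentially many fragments.

**Definition 6 (interchangeability).** Two fragments are *interchangeable* if they have the same root symbol and the same sequence of hole symbols, and if replacing an occurrence of either by the other always takes proof trees to proof trees. Let $\gamma(m)$ be the number of classes of this equivalence relation on $F_m$, and put
$$\kappa=\liminf_{m\to\infty}\frac{\log\gamma(m)}m .$$

**Theorem 9.** *Every subcritical log-linear model satisfies $\rho\le c_1\kappa-\tau$. In particular, if $\kappa=0$, then for every choice of properties and of subcritical parameters, the matrices $Q_m$ dominate $p$ for all large $m$.*

*Proof.* Fix $m$. The *shape* of a fragment is its preorder listing with the labels erased, so that only the order of nodes and holes remains. Group the members of $F_m$ by interchangeability class and shape. The number $J$ of groups is at most $\gamma(m)(m+r+1)^2$.

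Take $x\in\mathcal X$ with $|x|=n$, partitioned into $N$ pieces by Lemma 4. Permute the pieces within each group in any way. We make three observations about the resulting trees $x'$.

*They are proof trees of size $n$.* Each arises by replacing one piece at a time by an interchangeable piece of the same size.

*There are many of them.* Since shapes are preserved, each place of the partition occupies the same preorder positions in $x'$ as in $x$. Different assignments of fragments to places thus give different trees. If $N_j$ pieces belong to the $j$-th group, the number of assignments is
$$\frac{\prod_jN_j!}{\prod_fn_f!}\ \ge\ J^{-N}\frac{N!}{\prod_fn_f!}\ \ge\ J^{-N}(N+1)^{-|F_m|}e^{E_m(x)} .$$
The first inequality holds because $N!/\prod_jN_j!\le J^N$. The second is the usual lower bound for a multinomial coefficient (Cover and Thomas 2006, Theorem 11.1.3).

*They are almost as probable as $x$.* The number of occurrences of $\chi_i$ that lie within single pieces is the same in $x$ and $x'$. Every other occurrence contains one of the $N-1$ edges between pieces. An edge lies in at most $|\chi_i|$ occurrences, since an occurrence is determined by its root, which is among the $|\chi_i|$ nearest nodes above the edge. Hence
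$$p(x')\ge p(x)e^{-c_3N},\qquad c_3=\sum_i|\lambda_i|\,|\chi_i| .$$

The probabilities of the trees $x'$ sum to at most $p_n$. Therefore
$$p(x)\,e^{E_m(x)}\le p_n\,(N+1)^{|F_m|}\,(Je^{c_3})^N .$$
Take logarithms, divide by $n$, and use $N\le c_1(n/m+1)$. This gives
$$\rho_m\le-\tau+\frac{c_1(\log J+c_3)}m .$$
Let $m\to\infty$ along a sequence that attains the limit inferior $\kappa$. The last claim follows from Theorem 8. ∎

Riezler draws a proof tree as the chain of its resolution steps. If properties are taken to be stretches of this chain under leftmost selection, the proof still applies, because the preorder listing passes between pieces fewer than $2N$ times.

To bound $\gamma$, observe that a fragment defines a relation between the arguments of its root and those of its holes, with all other variables existentially quantified. Fragments with the same symbols and the same relation are interchangeable.

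**Corollary 10.** *Suppose the constraints of a program belong to one of the following languages, or to several of them acting on separate variables and argument places.*

1. *Arbitrary relations on a finite domain.*
2. *Conjunctions of $U-V\le c$, $U\le c$ and $U\ge c$ over the integers.*
3. *Conjunctions of term equations over finitely many constants and one unary function symbol.*
4. *Multiset constraints: arguments lie in $\mathbb N^\ell$, and in each clause the argument of the head is the sum of those of the body plus a fixed integer vector.*

*Then $\gamma$ grows polynomially. Every subcritical log-linear model of the program is dominated by a context-free matrix, and has one with $d_k\le\varepsilon^k$ for any prescribed $\varepsilon\in(0,1)$.*

*Proof.* There are finitely many one-node fragments. So it suffices to count the nonempty relations defined by fragments with at most $m$ nodes and at most one hole. These relations have bounded arity.

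(1) There are only finitely many such relations.

(2) Add a variable for zero and regard the constraints as a weighted graph. The relation is determined by the shortest-path distances among the argument variables and zero. Each distance is either infinite or an integer of absolute value $O(m)$.

(3) Represent the term $f^j(c_i)$ by the pair $(j,i)$, where $j\ge0$ and $i$ lies in a fixed interval. Every equation becomes a conjunction of constraints of type 2.

(4) Without a hole, the relation is a single vector with entries $O(m)$. With a hole, the values off the path from the root to the hole are fixed, and those on the path differ from the hole's value $v$ by constants of size $O(m)$. The relation is thus $\{(v+g,v):v\ge h\}$, where $g$ and $h$ are integer vectors with entries $O(m)$.

For a combination of languages, the counts multiply. Theorems 9 and 8 give the remaining claims. ∎

Languages 2 and 3 express increments, decrements and zero tests. They therefore simulate counter machines and are Turing-complete (Minsky 1967). Language 4 is the bookkeeping used in the multiset-valued linear index grammars of Rambow (1994). In all these cases rejection sampling from $Q_m$ also gives exact samples from $p$, with a finite expected number of clause applications.

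For Prolog we can now answer question 2 completely.

**Corollary 11.** *Let $\Sigma$ be a finite signature containing a constant. The following are equivalent.*

1. *Every subcritical log-linear model of every Prolog program over $\Sigma$ has a context-free nominating matrix whose sampler is geometrically ergodic.*
2. *Apart from constants, $\Sigma$ contains at most one function symbol, and that symbol is unary.*

*If these conditions fail, then for every $\varepsilon>0$ there is a subcritical model of a seven-clause program over $\Sigma$ for which every context-free matrix has exponent below $\varepsilon$.*

*Proof.* Condition 2 implies condition 1 by Corollary 10.

If $\Sigma$ has two unary symbols, use the program of Fig. 2. If it has a symbol $f$ of arity at least two and a constant $c$, write that program with
$$\mathtt{nil}=c,\qquad a(Y)=f(Y,c,\dots,c),\qquad b(Y)=f\big(Y,f(c,\dots,c),c,\dots,c\big).$$
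Different words still denote different terms, so the proof trees are the same. Apply Proposition 3 with $z_a=z_b$ close to $1/2$. ∎

Neither hypothesis of the last assertion of Theorem 9 can be dropped.

*The condition $\kappa=0$ cannot be replaced by a positive bound.* In Fig. 2, follow each recursive clause by a chain of $\ell-1$ clauses that only pass on their argument. A fragment with $m$ nodes then contains at most $m/\ell+O(1)$ letters, so $\kappa\le(\log2)/\ell$. The proof of Proposition 3 is unaffected.

*Subcriticality is needed.* Use integer constraints to generate the closed nearest-neighbor walks in $\mathbb Z^3$, one step per clause, with weight $1/6$ per step. Then $Z$ is finite by transience, and $p_n$ has order $n^{-3/2}$ along odd $n$. On these chain-shaped trees a context-free matrix is a finite Markov chain. Its probability of stopping at step $n$ decays exponentially, so it cannot dominate $p$.

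## 7 Conclusion

We have determined the best convergence exponent of context-free nomination for subcritical log-linear constraint logic programs. The matrices $Q_m$ approach this exponent without knowing the constraints or the parameters. Constraints with subexponentially many interchangeability classes always permit geometric convergence, whereas the unification of two unbounded lists can reduce the exponent to nearly zero.

For the samplers of Abney and Riezler, this separates two causes of slow convergence. The failure of plain matrices on finite domains or counters can be repaired with finitely many states. The failure caused by shared unbounded structure in Fig. 2 cannot be repaired in that way, and a fast sampler must generate the shared structure jointly.

Our positive results concern rates, and we make no claim that their constants are practical: the number of states of $Q_m$ grows very quickly with $m$. How few states suffice for a given program remains open. We have also not decided when geometric convergence is attainable in the boundary case $\rho=0$, where every polynomial rate is attainable.
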